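\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\COR}{\mathrm{COR}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}

\title{Flow Matrices for Which Semidefinite Relaxations of the Quadratic Assignment Problem Are Always Exact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Quadratic Assignment Problem (QAP) is specified by a flow matrix $A$ and a distance matrix $B$. Known conditions for the exactness of its semidefinite relaxation typically tie the two matrices together. In this paper we fix the flows between distinct facilities, and ask when the relaxation is exact however $B$ and the diagonal of $A$ are chosen. The answer depends on the least number $\tau(A)$ of indices whose removal leaves off-diagonal entries of the form $s_i+s_j$. Our main result is that, for $n\ge 8$, the relaxation is always exact if and only if $\tau(A)\le 1$, in which case a linear program is already exact. We also show that for every real symmetric $A$, the number of Sherali--Adams or sum-of-squares levels needed for exactness is of order $\tau(A)$, with absolute constants. The technical difficulty is that hard instances must be built around flows that we do not choose. To overcome it, we show that for a suitable diagonal, the convex hull of the permuted copies of $A$ has a face that maps onto the correlation polytope of any prescribed graph with at most $c\,\tau(A)$ edges. This also bounds the size of arbitrary linear and semidefinite formulations.
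\end{abstract}

\emph{Keywords}: Graph matching, weak sum matrices, sum-of-squares hierarchy, extension complexity

\section{Introduction}

Let $A$ and $B$ be real symmetric $n\times n$ matrices, which record the flows among $n$ facilities and the distances among $n$ locations. The quadratic assignment problem (QAP) asks for a permutation $\sigma$ of $[n]=\{1,\ldots,n\}$ that minimizes $\sum_{i,j}A_{ij}B_{\sigma(i)\sigma(j)}$. We encode $\sigma$ by the permutation matrix $X$ with $X_{i\sigma(i)}=1$, so that the problem reads
\begin{equation}\label{eq:qap}
\min_{X\in\mathrm{Perm}(n)} f_{A,B}(X),\qquad f_{A,B}(X):=\sum_{i,j,k,l}A_{ij}B_{kl}X_{ik}X_{jl}=\langle X^TAX,B\rangle .
\end{equation}
The diagonals contribute only the linear placement cost $\sum_i A_{ii}B_{\sigma(i)\sigma(i)}$.

Chen and Soh \cite{CS} set out to describe the pairs $(A,B)$ on which the standard semidefinite relaxation of \eqref{eq:qap} is \emph{exact}, meaning that the two optimal values agree. They give a sufficient condition, and they observe that exactness fails when a perfect matching on six vertices is matched against a triangle. In that example a very simple $A$ is defeated by a suitable $B$. This prompts a one-sided question: \emph{which flows cannot be defeated at all?} These are the networks that the relaxation lays out optimally on every set of sites, or the templates that it matches optimally against every target.

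\subsection{Semidefinite Relaxations}

The following polynomials vanish on $\mathrm{Perm}(n)$:
\begin{equation}\label{eq:axioms}
\sum_k X_{ik}-1,\quad \sum_i X_{ik}-1,\quad X_{ik}^2-X_{ik},\quad X_{ik}X_{il}\ (k\ne l),\quad X_{ik}X_{jk}\ (i\ne j).
\end{equation}
Fix an integer $t\ge1$. Consider the linear functionals $L$ on polynomials of degree at most $t+1$ that satisfy $L(1)=1$ and vanish on all multiples of the polynomials \eqref{eq:axioms} within that degree. We minimize $L(f_{A,B})$ under one of two constraints:
\[
\begin{aligned}
\LP_t:&\quad L(m)\ge0 &&\text{for all monomials $m$ of degree at most $t+1$},\\
\SDP_t:&\quad L(mp^2)\ge0 &&\text{for all monomials $m$ and polynomials $p$ with $\deg(mp^2)\le t+1$}.
\end{aligned}
\]
The first family is the Sherali--Adams hierarchy, and $\LP_1$ is the Adams--Johnson relaxation \cite{AJ}. The second is its sum-of-squares strengthening. In $\SDP_1$, the matrix of first and second moments is positive semidefinite and entrywise nonnegative. This is the relaxation studied in \cite{CS}, which goes back to Zhao, Karisch, Rendl and Wolkowicz \cite{ZKRW}. (The equality constraints listed in \cite{CS} imply ours, by Appendix A of that paper.)

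A \emph{diagonal modification} of $A$ is a matrix $A'$ that agrees with $A$ off the diagonal. We call a relaxation \emph{universally exact at $A$} if it is exact on $(A',B)$ for every diagonal modification $A'$ and every symmetric $B$. In graph matching, this amounts to fixing the edge weights of one graph and leaving its vertex labels free. Section \ref{sec:diagonal} shows that the freedom in the diagonal affects the answer.

\section{Our Contributions and Related Work}

\subsection{Our Contributions}

Theorem \ref{thm:one} determines all matrices of order $n\ge8$ at which $\SDP_1$ is universally exact. Theorem \ref{thm:levels} determines, for every $A$ and up to a constant factor, the level at which either hierarchy becomes universally exact. Theorem \ref{thm:size} treats formulations outside these hierarchies. The upper bounds come from a standard conditioning argument. Our contribution lies in the converses, which need no assumption on the signs, magnitudes, sparsity or spectrum of $A$.

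\subsection{Related Work}

{\bf Exactness conditions.} The certificate of Chen and Soh \cite{CS} is a system of linear inequalities in the products $A_{ij}B_{kl}$. They apply it when $B$ is close to $-A$, when one graph contains the other, and under a comonotonicity condition. Aflalo, Bronstein and Kimmel \cite{ABK} and Ling \cite{Ling} give spectral conditions for isomorphic or nearly isomorphic inputs. All of these are sufficient conditions on a pair of matrices.

{\bf Linearizable instances.} A symmetric matrix with $A_{ij}=s_i+s_j$ for $i\ne j$ is called a \emph{weak sum matrix}. It turns \eqref{eq:qap} into a linear assignment problem. Instances that reduce to linear assignment are studied by Punnen and Kabadi \cite{PK} and by \c{C}ela, Deineko and Woeginger \cite{CDW}, and Waddell and Adams \cite{WA} characterize them through the equations of $\LP_1$. Weak sum matrices are the case $\tau(A)=0$ below.

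{\bf Problems with one side fixed.} The closest question we know of is that of Carbonnel, Romero and \v{Z}ivn\'y \cite{CRZ}. They determine when a given Sherali--Adams level solves a valued constraint satisfaction problem for every right-hand side, in terms of the treewidth of a core of the left-hand side. Their maps need not be injective, and treewidth does not govern our problem: a perfect matching has treewidth one and needs $\Omega(n)$ levels. Our parameter is closer to the vertex cover number, which controls subgraph counting in the work of Curticapean and Marx \cite{CM} and of Dawar, Pago and Seppelt \cite{DPS}.

{\bf Our work in relation to prior work.} Linear lower bounds on sum-of-squares degree are known for parity systems \cite{Gri,Sch}, and through them for specially constructed pairs of graphs \cite{OWWZ}. Size lower bounds are known for correlation and stable set polytopes \cite{GJW,LRS}. We transfer such bounds to every flow matrix, with the help of an embedding theorem of Fox and Sudakov \cite{FS}. At the first level we use two classical obstructions: the triangle inequality for Boolean quadratic programs \cite{Pad}, and Edmonds' odd set inequality \cite{Edm}, which also underlies the example in \cite{CS}. The new point is that these two account for every failure of universal exactness when $n\ge8$.

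\section{Main Results}

Call $F\subseteq[n]$ \emph{flat} if there are reals $s_i$ with $A_{ij}=s_i+s_j$ for all distinct $i,j\in F$. Every set of at most three indices is flat. Define
\[
\tau(A):=n-\max\{|F|: F\text{ is flat}\}.
\]

\begin{theorem}\label{thm:one}
Let $A\in\R^{n\times n}$ be symmetric, with $n\ge8$. The following are equivalent:
\begin{enumerate}
\item $\SDP_1$ is universally exact at $A$;
\item $\LP_1$ is universally exact at $A$;
\item $\tau(A)\le1$, that is, $A$ is a weak sum matrix plus the adjacency matrix of a weighted star.
\end{enumerate}
\end{theorem}

Thus the semidefinite constraint, although it helps on individual instances, adds no flow matrix to the universally exact class. The next result says that at higher levels it saves at most a constant factor.

\begin{theorem}\label{thm:levels}
There is an absolute constant $c>0$ such that the following hold for all $n$, all symmetric $A\in\R^{n\times n}$ and all $t\ge1$.
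\begin{enumerate}
\item If $t\ge\tau(A)$, then $\LP_t$, and hence $\SDP_t$, is universally exact at $A$.
\item If $t<c\,\tau(A)$, then $\SDP_t$, and hence $\LP_t$, is not universally exact at $A$.
\end{enumerate}
\end{theorem}

Solving \eqref{eq:qap} for all $B$ is linear optimization over $Q(A):=\mathrm{conv}\{X^TAX:X\in\mathrm{Perm}(n)\}$. The \emph{linear} (respectively, \emph{semidefinite}) \emph{extension complexity} of a polytope is the least $r$ for which it is an affine image of an affine section of $\R^r_+$ (respectively, of the cone of $r\times r$ positive semidefinite matrices). For a graph $H$ without isolated vertices, the \emph{correlation polytope} $\COR(H)$ is the convex hull of the vectors $\big((z_v)_{v\in V(H)},(z_uz_v)_{uv\in E(H)}\big)$ with $z\in\{0,1\}^{V(H)}$.

\begin{theorem}\label{thm:size}
Let $A\in\R^{n\times n}$ be symmetric and let $\tau=\tau(A)$. All constants below are absolute.
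\begin{enumerate}
\item For every diagonal modification $A'$, the linear extension complexity of $Q(A')$ is at most $n^{\tau+2}$.
\item For every graph $H$ with at most $c\,\tau$ edges and no isolated vertices, there is a diagonal modification $A'$ such that $\COR(H)$ is an affine image of a face of $Q(A')$.
\item As $\tau\to\infty$, the maximum over $A'$ of the linear extension complexity of $Q(A')$ is at least $2^{\Omega(\tau/\log\tau)}$, and that of the semidefinite extension complexity is at least $2^{\Omega(\tau^{1/13})}$.
\end{enumerate}
\end{theorem}

The proofs are in Section \ref{sec:proofs}. We add three remarks. First, the exactness statements remain true when an arbitrary linear cost $\langle C,X\rangle$ is added to \eqref{eq:qap}. The same classification therefore holds for the QAP with a general linear term.

Second, Theorem \ref{thm:size} shows that a sequence of flow matrices has semidefinite formulations of quasi-polynomial size, for all diagonals, exactly when $\tau\le(\log n)^{O(1)}$. It then has linear formulations of quasi-polynomial size too.

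Third, we have not optimized $c$ or the exponents. By part 2, any better bound for correlation or stable set polytopes of sparse graphs carries over. Stronger semidefinite size bounds have appeared very recently \cite{KL,Exp}, but we do not use them.

\section{Consequences for Specific Families of Matrices $A$}

\subsection{Graph Matching}

Let $\kappa(G)$ be the smaller of the vertex cover numbers of a graph $G$ and of its complement.

\begin{corollary}
Let $A$ be the adjacency matrix of $G$. Then $\kappa(G)-1\le\tau(A)\le\kappa(G)$. For $n\ge8$, $\SDP_1$ is universally exact at $A$ if and only if deleting some vertex of $G$ leaves an empty graph, a complete graph, the star $K_{1,n-2}$, or the complement of that star.
\end{corollary}

\begin{proof}
On a flat set, the sums $s_i+s_j$ with $i\ne j$ take at most two values. Three distinct values of $s$, or two repeated values, would give three sums. So all but at most one of the $s_i$ are equal. It follows that the flat sets are those inducing an empty graph, a complete graph, a star, or the complement of a star. Each is a clique or a stable set after one deletion, which gives the inequalities. Now apply Theorem \ref{thm:one}.
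\end{proof}

\subsection{Distance Matrices}

In the experiments of \cite{CS}, the relaxation is almost always exact on pairs of small random point clouds. The next result shows that the geometry of one cloud alone cannot guarantee exactness.

\begin{corollary}
Let $A_{ij}=\|x_i-x_j\|_2$ for distinct points $x_1,\ldots,x_n\in\R^d$. Then $\tau(A)\ge n-d-2$. Hence $\SDP_1$ is not universally exact at $A$ if $n\ge\max\{8,d+4\}$, and universal exactness needs at least $c(n-d-2)$ levels.
\end{corollary}

\begin{proof}
Suppose $F$ is flat and $|F|\ge d+3$. Choose $0\ne\lambda\in\R^F$ with $\sum\lambda_i=0$, $\sum\lambda_is_i=0$ and $\sum\lambda_ix_i=0$. Then
\[
0=\sum_{i,j}\lambda_i\lambda_j\|x_i-x_j\|^2=\sum_{i,j}\lambda_i\lambda_j(s_i+s_j)^2-4\sum_i\lambda_i^2s_i^2=-4\sum_i\lambda_i^2s_i^2 .
\]
At most one $s_i$ is zero, because the points are distinct. So $\lambda$ has exactly one nonzero entry, contradicting $\sum\lambda_i=0$.
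\end{proof}

\section{Proof of Main Results}\label{sec:proofs}

\subsection{Interacting Pairs}

For distinct indices $a,b,c,d$, put
\[
[ab|cd]:=(\be_a-\be_b)^TA(\be_c-\be_d)=A_{ac}-A_{ad}-A_{bc}+A_{bd}.
\]
The pairs $\{a,b\}$ and $\{c,d\}$ \emph{interact} if this bracket is nonzero. A \emph{triangle} consists of three disjoint pairs, any two of which interact. A \emph{shift} replaces $A_{ij}$ by $A_{ij}-s_i-s_j$ for all $i\ne j$, where $s\in\R^n$. Shifts preserve brackets and flat sets.

\begin{lemma}\label{lem:bracket}
A set is flat if and only if all brackets within it vanish. In a non-flat quadruple, at least two of the three splits into two pairs interact.
\end{lemma}

\begin{proof}
Brackets clearly vanish within a flat set. Conversely, fix distinct $p,q,r$ in the set. Let $R$ be the shift of $A$ by $s_p=(A_{pq}+A_{pr}-A_{qr})/2$ and $s_i=A_{ip}-s_p$ for $i\ne p$. Then $R_{ip}=0$ for all $i\ne p$, and $R_{qr}=0$. For distinct $i,j\notin\{p,q,r\}$ one has
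\begin{equation}\label{eq:residual}
R_{iq}=[ir|qp],\qquad R_{ir}=[iq|rp],\qquad R_{ij}=[ip|jq]+[ir|qp].
\end{equation}
This proves the first claim. For the second, the brackets of a quadruple are, up to sign, the three differences among $A_{ab}+A_{cd}$, $A_{ac}+A_{bd}$ and $A_{ad}+A_{bc}$. If two differences vanish, so does the third.
\end{proof}

\subsection{Exactness by Conditioning}

\begin{proposition}\label{prop:upper}
If $t\ge\tau(A)$, then $\LP_t$ is exact for $f_{A,B}(X)+\langle C,X\rangle$, for all symmetric $B$ and all $C$. Moreover, $Q(A)$ has linear extension complexity at most $n^{\tau(A)+2}$.
\end{proposition}

\begin{proof}
Let $S$ be the complement of a largest flat set. For $i\ne j$ write $A_{ij}=s_i+s_j+R_{ij}$, where $R_{ij}=0$ unless $i$ or $j$ lies in $S$. Modulo \eqref{eq:axioms}, the diagonal and the terms $s_i+s_j$ contribute linear functions of $X$ to $X^TAX$. So every entry of $X^TAX$ is a linear combination of the monomials
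\begin{equation}\label{eq:needed}
X_{jl}\qquad\text{and}\qquad X_{ik}X_{jl}\ \text{ with } i\in S .
\end{equation}

Let $L$ be feasible. For $\pi:S\to[n]$, set $m_\pi=\prod_{i\in S}X_{i\pi(i)}$, $\lambda_\pi=L(m_\pi)$ and $Z^\pi_{jl}=L(m_\pi X_{jl})$. The constraints give
\begin{equation}\label{eq:lift}
Z^\pi\ge0,\qquad Z^\pi\bone=(Z^\pi)^T\bone=\lambda_\pi\bone,\qquad Z^\pi_{i\pi(i)}=\lambda_\pi\ \ (i\in S),\qquad \sum_\pi\lambda_\pi=1 .
\end{equation}
They also show that the values of $L$ on \eqref{eq:needed} are $\sum_\pi Z^\pi_{jl}$ and $\sum_{\pi:\pi(i)=k}Z^\pi_{jl}$. By the Birkhoff--von Neumann theorem, each nonzero $Z^\pi$ is $\lambda_\pi$ times a convex combination of permutations extending $\pi$. Together these combinations form a distribution on permutations that agrees with $L$ on \eqref{eq:needed}. This proves exactness.

The same decomposition shows that $Q(A)$ is a linear image of the polytope \eqref{eq:lift}, which has $n^{|S|+2}$ inequalities.
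\end{proof}

\subsection{Matrices Without a Triangle}

\begin{proposition}\label{prop:structure}
Suppose $n\ge8$, $\tau(A)\ge2$, and $A$ has no triangle. Then, after a shift, the off-diagonal support of $A$ consists of two disjoint edges.
\end{proposition}

\begin{proof}
The argument has two steps.

[A flat set of size five]: For a pair $\{a,b\}$, define $g(v)=A_{av}-A_{bv}$ on $V=[n]\setminus\{a,b\}$. A pair in $V$ interacts with $\{a,b\}$ exactly when $g$ takes different values on it.

Suppose first that for some $\{a,b\}$, every level set of $g$ misses at least two points of $V$. We claim that $V$ is flat. Any non-flat quadruple in $V$ has at least three points in one level set. Indeed, otherwise at most one of its splits has a pair on which $g$ is constant, and by Lemma \ref{lem:bracket} some other split forms a triangle with $\{a,b\}$.

Now take a non-flat quadruple in $V$, with at least three points in the level set $\Lambda$. Label it so that $[cd|ef]\ne0$ and $c,d\in\Lambda$. Some $h\in V\setminus\Lambda$ lies outside the quadruple. Since $[cd|ef]=[ch|ef]+[hd|ef]$, replacing $c$ or $d$ by $h$ gives a non-flat quadruple with one point fewer in $\Lambda$. After at most two such steps, exactly two points lie in $\Lambda$, so no level set contains three. This contradiction proves the claim.

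Suppose instead that for every $\{a,b\}$, the function $g$ is constant outside at most one point. Then each pair interacts with at most $n-3$ pairs. By Lemma \ref{lem:bracket} there are at most $\binom n2(n-3)/4$ non-flat quadruples.

Every non-flat set of size five contains at least three non-flat quadruples. To see this, suppose it contains a flat one, and shift so that $A$ vanishes there. The row of the fifth index is not constant on these four points, so it is constant on at most one of their four triples. Each other triple forms a non-flat quadruple with the fifth index. The number of non-flat sets of size five is therefore at most
\[
\frac{n-4}{3}\cdot\binom n2\frac{n-3}{4}=\frac{5}{n-2}\binom n5<\binom n5 .
\]

[The rows outside a largest flat set]: Let $F$ be a largest flat set, so $|F|\ge5$. Shift so that $A$ vanishes between distinct points of $F$. For $u\notin F$, the function $r_u(x)=A_{ux}$ on $F$ is not constant, by maximality.

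Take distinct $u,v\notin F$. Call $\{z,w\}\subset F$ \emph{separated} if $r_u(z)\ne r_u(w)$ and $r_v(z)\ne r_v(w)$. Such a pair exists. Indeed, choose $z,w$ with $r_u(z)\ne r_u(w)$. If $r_v(z)=r_v(w)$, then any $x$ with $r_v(x)\ne r_v(z)$ forms a separated pair with $z$ or with $w$.

Let $\{z,w\}$ be any separated pair, and let $x,y\in F\setminus\{z,w\}$ be distinct. Then $\{z,w\}$ interacts with both $\{u,x\}$ and $\{v,y\}$. As there is no triangle,
\[
0=[ux|vy]=A_{uv}-r_u(y)-r_v(x).
\]
Since $F\setminus\{z,w\}$ has at least three points, $r_u$ and $r_v$ are constant there, with values summing to $A_{uv}$. In particular, each $r_u$ takes one value on a strict majority of $F$. Shift at every $u\notin F$ to make this value zero. Then $A_{uv}=0$ for all distinct $u,v\notin F$, and the nonempty supports of $r_u$ and $r_v$ lie in every pair separated for $u,v$.

Suppose these two supports share a point $z$. For $x\in F$ outside both, $\{z,x\}$ is separated, so both supports equal $\{z\}$. But then $(F\setminus\{z\})\cup\{u,v\}$ is a larger flat set. Hence the supports are distinct singletons, and the off-diagonal support of $A$ is a matching with $\tau(A)$ edges. Three edges $aa'$, $bb'$, $cc'$ would give the triangle $\{a',b\},\{b',c\},\{c',a\}$. So there are exactly two.
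\end{proof}

\subsection{Two Obstructions to Exactness}

We use the diagonal to confine facilities to prescribed locations. Partition $[n]$ into numbered \emph{cells}, and let $\rho(i)$ be the number of the cell containing $i$. A permutation $X$, or a functional $L$, \emph{respects the cells} if $X_{ik}=0$, or $L(X_{ik})=0$, whenever $\rho(i)\ne\rho(k)$.

\begin{lemma}\label{lem:pin}
Let $B$ be symmetric with zero diagonal, let $\alpha,\beta\in\R^n$, and put $g=f_{A,B}+\sum_{i,k}\alpha_i\beta_kX_{ik}$. Suppose $L$ is feasible for $\SDP_1$ and respects the cells, and that $L(g)<g(X)$ for every permutation $X$ that respects the cells. Then $\SDP_1$ is not universally exact at $A$.
\end{lemma}

\begin{proof}
Change the diagonals to $A'_{ii}=\alpha_i+M\rho(i)$ and $B'_{kk}=\beta_k-M\rho(k)$. Modulo \eqref{eq:axioms},
\[
f_{A',B'}=g+\sum_{i,k}\Big(M\rho(i)\beta_k-M\alpha_i\rho(k)-M^2\rho(i)\rho(k)\Big)X_{ik}.
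\]
The sum takes one common value on all doubly stochastic matrices that respect the cells. On every other permutation it is larger by at least $M^2-O(M)$, because $\sum_i\rho(i)^2-\sum_i\rho(i)\rho(\sigma(i))=\frac12\sum_i(\rho(i)-\rho(\sigma(i)))^2$. For large $M$, the value of $L$ is thus below that of every permutation.
\end{proof}

\begin{lemma}\label{lem:triangle}
If $A$ has a triangle, then $\SDP_1$ is not universally exact at $A$.
\end{lemma}

\begin{proof}
Take as cells the three pairs $\{a_x,b_x\}$, $x\in[3]$, and all remaining singletons. A permutation that respects the cells is given by signs $\xi_1,\xi_2,\xi_3$. Its block on the $x$-th pair has diagonal entries $(1+\xi_x)/2$ and off-diagonal entries $(1-\xi_x)/2$. For $\bd_x=\be_{a_x}-\be_{b_x}$ we have $X\bd_x=\xi_x\bd_x$. The matrix
\[
B=\sum_{x<y}\frac{\bd_x\bd_y^T+\bd_y\bd_x^T}{2[a_xb_x|a_yb_y]}
\]
has zero diagonal and gives $f_{A,B}(X)=\xi_1\xi_2+\xi_1\xi_3+\xi_2\xi_3\ge-1$.

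Define $L$ through the same substitution, with $L(\xi_x)=0$, $L(\xi_x^2)=1$ and $L(\xi_x\xi_y)=-1/2$ for $x\ne y$. The equality constraints hold, the moment matrix is positive semidefinite, and $L((1\pm\xi_x)(1\pm\xi_y))\ge0$. So $L$ is feasible, and $L(f_{A,B})=-3/2$. Apply Lemma \ref{lem:pin} with $\alpha=\beta=0$.
\end{proof}

\begin{lemma}\label{lem:twoedges}
Let $n\ge8$. If after a shift the off-diagonal support of $A$ consists of two disjoint edges, then $\SDP_1$ is not universally exact at $A$.
\end{lemma}

\begin{proof}
Write $A_{ij}=s_i+s_j+R_{ij}$ for $i\ne j$, where the two edges are $R_{12}=w_1\ne0$ and $R_{34}=w_2\ne0$. Take as cells $V=[7]$ and the remaining singletons. Put
\[
F_1=\{1,2\},\quad F_2=\{3,4\},\quad F_3=\{5,6,7\},\quad n_a=|F_a|,\quad S_{ab}=\sum_{i\in F_a,\,k\in F_b}X_{ik}.
\]

[The instance]: Let $u$ and $v$ take the values $(0,M,-1)$ and $(M,0,-1)$, respectively, on $(F_1,F_2,F_3)$, and vanish elsewhere. For distinct $k,l\in V$, let $B_{kl}=(u_k+u_l)/(2w_1)$, and add $1/(2w_b)$ if one of $k,l$ is in $F_3$ and the other is in $F_b$ with $b\in\{1,2\}$. For $k\in V$, choose $B_{k8}=B_{8k}$ so that row $k$ sums to zero. All other entries are zero. Let $\alpha$ be the indicator vector of $F_2$, and let $\beta=v-(w_2/w_1)u$.

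The terms $s_i+s_j$ contribute $2\sum_{i,k}s_i(B\bone)_kX_{ik}$ to the polynomial $g$ of Lemma \ref{lem:pin}. This is constant when the cells are respected. Up to that constant and modulo \eqref{eq:axioms}, we then have
\[
g=\sum_{a,b\in\{1,2\}}\frac{w_a}{w_b}S_{ab}S_{a3}+M(S_{12}+S_{21})-S_{13}-S_{23}.
\]
For large $M$, this is at least $-2$ on every permutation that respects the cells. The claim is clear if $S_{12}+S_{21}>0$. Otherwise $g=\sum_{a=1,2}(S_{aa}-1)S_{a3}$. A term equals $-2$ if $S_{a3}=2$ and is zero otherwise, and $S_{13}+S_{23}\le3$.

[The functional]: Let $T$ be uniformly distributed on the three matrices
\[
T^{(1)}=\begin{pmatrix}0&0&2\\0&2&0\\2&0&1\end{pmatrix},\qquad
T^{(2)}=\begin{pmatrix}2&0&0\\0&0&2\\0&2&1\end{pmatrix},\qquad
T^{(3)}=\begin{pmatrix}0&0&2\\0&0&2\\2&2&-1\end{pmatrix}.
\]
Each has row and column sums $(n_1,n_2,n_3)$. Fix the variables outside $V\times V$ to their values at the identity. For $i\in F_a$, $k\in F_b$, $j\in F_c$, $l\in F_d$ with $i\ne j$ and $k\ne l$, set
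\[
L(X_{ik})=L(X_{ik}^2)=\frac{\mathbb E\,T_{ab}}{n_an_b},\qquad
L(X_{ik}X_{jl})=\frac{\mathbb E\,[T_{ab}(T_{cd}-\delta_{ac}\delta_{bd})]}{n_a(n_c-\delta_{ac})\,n_b(n_d-\delta_{bd})}.
\]
Let $L$ vanish on products of two distinct variables in a common row or column. Summing the second formula over $l\ne k$, or over $j\ne i$, gives the first. So the equality constraints hold. Summing over blocks gives
\begin{equation}\label{eq:blocks}
L(S_{ab})=\mathbb E\,T_{ab},\qquad L(S_{ab}S_{cd})=\mathbb E\,[T_{ab}T_{cd}].
\end{equation}
Hence $L(g)=(-2-2-4)/3<-2$. By Lemma \ref{lem:pin}, it remains to check the inequality constraints.

[Nonnegativity]: All entries of $T$ other than $T_{33}$ are $0$ or $2$. We have $\mathbb E\,T_{33}=1/3$ and $\mathbb E\,[T_{33}(T_{33}-1)]=2/3$. Finally, $3\,\mathbb E\,[T_{33}T]=T^{(1)}+T^{(2)}-T^{(3)}=\mathrm{diag}(2,2,3)$. So $L$ is nonnegative on monomials.

[Positive semidefiniteness]: Let $p$ be affine in the variables indexed by $V\times V$. Let $\theta$ exchange two rows, or two columns, of $X$ whose indices lie in the same $F_a$. Put $p^\pm=(p\pm\theta p)/2$. Since $L$ is invariant under $\theta$, we have $L(p^2)=L((p^+)^2)+L((p^-)^2)$. The form $p^-$ involves only two rows or two columns. On these variables $L$ is an expectation under the probability distribution given by the numbers $L(X_{ik}X_{jl})$. Thus $L(p^2)\ge L((p^+)^2)$.

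The maps $p\mapsto p^+$ are orthogonal projections of the finite-dimensional space of coefficients. Applying them cyclically, we converge to a polynomial $\bar p$ fixed by every $\theta$, and $L(p^2)\ge L(\bar p^2)$. Such a $\bar p$ is an affine function of the $S_{ab}$, so $L(\bar p^2)\ge0$ by \eqref{eq:blocks}.
\end{proof}

\subsection{Embedding Correlation Polytopes}

For higher levels we need many Boolean variables with prescribed interactions. A \emph{layout} of a graph $\Gamma$ in $A$ is a partition of $[n]$ into cells $V_x$ of size two or three, one for each vertex $x$ of $\Gamma$, and singleton cells, such that:
\begin{enumerate}
\item[(L1)] for each edge $xy$, some pair in $V_x$ interacts with some pair in $V_y$;
\item[(L2)] if $|V_x|=3$, then for some other cell $W$ the function $h(i)=\sum_{j\in W}A_{ij}$ is not constant on $V_x$.
\end{enumerate}

\begin{lemma}\label{lem:layout}
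There is an absolute constant $K_0$ with the following property. Let $\Gamma$ be a bipartite graph on $N$ vertices, with all degrees in $\{1,2,3\}$. If $\tau(A)\ge K_0N$, then $\Gamma$ has a layout in $A$.
\end{lemma}

\begin{proof}
Put $\epsilon=1/6400$ and $K_0=192\epsilon^{-3}$. Take a maximal family of disjoint non-flat quadruples, with $\ell$ members and union $U$. The complement of $U$ is flat by Lemma \ref{lem:bracket}, so $\ell\ge\tau(A)/4\ge48\epsilon^{-3}N$. Let $\eta$ be the probability that $[ab|cd]\ne0$ for uniformly random distinct $a,b,c,d\in U$.

[Case $\eta\ge\epsilon$]: By averaging, $U$ has a partition into $2\ell$ pairs whose interaction graph has at least $\epsilon\binom{2\ell}2$ edges. Fox and Sudakov \cite[Theorem 1.1]{FS} prove that a graph with edge density at least $\epsilon$ and at least $32\Delta\epsilon^{-\Delta}N$ vertices contains every bipartite graph with $N$ vertices and maximum degree $\Delta\ge1$. So the interaction graph contains $\Gamma$. This gives a layout in which every $V_x$ is a pair.

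[Case $\eta<\epsilon$]: Choose distinct $p,q,r\in U$ at random, and let $R$ be the shift in the proof of Lemma \ref{lem:bracket}. Let $G$ be the graph on $U\setminus\{p,q,r\}$ whose edges are the pairs with $R_{ij}\ne0$. By \eqref{eq:residual} its expected edge density is at most $2\eta$. Fix $p,q,r$ so that $G$ has at most $2\epsilon\binom{4\ell}{2}\le\ell^2/400$ edges.

At least $\ell-3$ of our quadruples avoid $p,q,r$. Each contains an edge of $G$, since it is not flat. Choosing one edge in each gives a matching. Say that two matching edges \emph{conflict} if an edge of $G$ joins them. At most $\ell/4$ matching edges have more than $\ell/50$ conflicts. Discard these, leaving at least $3\ell/4-3$.

Attach half-edges to $\Gamma$ so that each vertex meets exactly three \emph{items}, an item being an edge or a half-edge. Two items are \emph{close} if both meet $\{x,y\}$ for some edge $xy$ of $\Gamma$. There are at most $3N$ items, each close to at most twelve others. Since $3N+12\ell/50<3\ell/4-3$, we can greedily assign distinct remaining matching edges to the items, so that close items receive edges that do not conflict.

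For an edge $xy$ of $\Gamma$, place one end of its matching edge in $V_x$ and the other in $V_y$. For a half-edge at $x$, place one end of its matching edge in $V_x$. Every $V_x$ now has size three, and all unused indices, including $p$, become singletons.

For each edge $xy$, the block of $R$ on $V_x\times V_y$ has exactly one nonzero entry, say $R_{aa'}$. This gives (L1). Moreover, for $i\in V_x$,
\[
\sum_{j\in V_y}A_{ij}-3A_{ip}=\sum_{j\in V_y}(s_j-s_p)+R_{aa'}\,\delta_{ia},
\]
which is not constant in $i$. So (L2) holds with $W=V_y$ or $W=\{p\}$.
\end{proof}

\begin{proposition}\label{prop:embed}
Let $K=5K_0$, and let $H$ be a graph without isolated vertices such that $K|E(H)|\le\tau(A)$. There are a diagonal modification $A'$, a face $\Phi$ of $Q(A')$, and permutation matrices $X(z)$ for $z\in\{0,1\}^{V(H)}$, such that:
\begin{enumerate}
\item[(i)] each entry of $X(z)$ is one of the functions $0$, $1$, $z_v$, $1-z_v$;
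\item[(ii)] a permutation $X$ has $X^TA'X\in\Phi$ if and only if $X=X(z)$ for some $z$;
\item[(iii)] each $z_v$, and each $z_uz_v$ with $uv\in E(H)$, is an affine function of $X(z)^TA'X(z)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Replace each vertex $v$ of $H$ by a path of $\deg(v)$ \emph{copies} of $v$, and attach one of the edges at $v$ to each copy. Then subdivide every edge once, and declare each new vertex a copy of the same vertex as one of its neighbors. The resulting graph $\Gamma$ is bipartite, with degrees in $\{1,2,3\}$ and at most $5|E(H)|$ vertices. The copies of each $v$ induce a connected subgraph, and for each edge $uv$ of $H$ some copies of $u$ and $v$ are adjacent. Take a layout of $\Gamma$ from Lemma \ref{lem:layout}.

[The diagonal]: Let the diagonal $d$ of $A'$ be an ordering of $1,\ldots,n$ that gives each cell an interval, with the intervals increasing in the cell number $\rho$. On each cell of size three, order the interval so that the functions $1$, $d$, $h$ are linearly independent, where $h$ comes from (L2). This is possible because $1$ and $h$ span a plane, while the orderings of three consecutive positive integers span $\R^3$.

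We now pass to three successively smaller faces. Write $Y=X^TA'X$, so that $Y_{kl}=A'_{\sigma^{-1}(k)\sigma^{-1}(l)}$.

[First face]: By the rearrangement inequality, $\sum_k\rho(k)Y_{kk}$ is maximal exactly when $X$ respects the cells. For such $X$ and $k\in V_x$,
\[
1=\sum_{i\in V_x}X_{ik},\qquad Y_{kk}=\sum_{i\in V_x}d_iX_{ik},\qquad \sum_{l\in W}Y_{kl}=\sum_{i\in V_x}h(i)X_{ik},
\]
where the last equation is used only if $|V_x|=3$. This system is nonsingular. So on the first face, $X$ is an affine function of $Y$.

[Second face]: Fix a cycle $\gamma_x$ through all points of each $V_x$. On each cell of size three, impose $X_{i,\gamma_x^{-1}(i)}=0$ for all $i$. These affine functions are nonnegative on the first face, so we obtain a face. The permutations that remain act on each $V_x$ as $\gamma_x^{z_x}$, with arbitrary $z_x\in\{0,1\}$. Their entries are $0$, $1$, $z_x$ or $1-z_x$, and each $z_x$ is affine in $Y$.

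Let $xy$ be an edge of $\Gamma$. Since the cells have size at most three, the pairs in (L1) can be written as $\{k,k'\}$ and $\{l,l'\}$ with $k'=\gamma_x^{-1}(k)$ and $l'=\gamma_y^{-1}(l)$. Then
\[
Y_{kl}=A_{kl}+(A_{k'l}-A_{kl})z_x+(A_{kl'}-A_{kl})z_y+[k'k|l'l]\,z_xz_y .
\]
The last coefficient is nonzero, so $z_xz_y$ is affine in $Y$ as well.

[Third face]: For adjacent copies $x,y$ of the same vertex of $H$, set the nonnegative affine function $z_x+z_y-2z_xz_y$ to zero. This defines $\Phi$. It forces all copies of each $v$ to share one value $z_v$, and (i)--(iii) follow.
\end{proof}

\subsection{Proof of Theorems \ref{thm:one}, \ref{thm:levels} and \ref{thm:size}}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Statement 3 implies 2 by Proposition \ref{prop:upper}, since $\tau$ does not depend on the diagonal. Clearly 2 implies 1. If $\tau(A)\ge2$, then by Proposition \ref{prop:structure} either Lemma \ref{lem:triangle} or Lemma \ref{lem:twoedges} applies, so 1 fails.
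\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:levels}]
Part 1 follows from Proposition \ref{prop:upper}. For part 2 we use the following theorem of Grigoriev \cite{Gri} and Schoenebeck \cite{Sch}. There are constants $C_0,c_0>0$ such that, for all large $N$, some unsatisfiable system of at most $C_0N$ equations $z_i+z_j+z_k\equiv b_e \pmod 2$ in $N$ Boolean variables admits a \emph{pseudo-expectation}. This is a linear functional $\pE$ on the functions $\{0,1\}^N\to\R$ of degree at most $c_0N$, with $\pE\,1=1$ and $\pE\,p^2\ge0$ for $\deg p\le c_0N/2$, that vanishes on the indicator of the violation of each equation.

Take $N=\lfloor\tau(A)/(6C_0K)\rfloor$. If $c$ is small enough, then $1\le t<c\,\tau(A)$ ensures that $N$ is large and that $6(t+1)\le c_0N$. Add one Boolean variable $y_e$ per equation and set
\[
q(z,y)=\sum_e(z_i+z_j+z_k-b_e-2y_e)^2,
\]
where $i,j,k$ are the variables of equation $e$ and $b_e\in\{0,1\}$. Since the system is unsatisfiable, $q\ge1$ on all Boolean points. Let $H$ join the variables that occur in a common summand. It has at most $6C_0N$ edges, so Proposition \ref{prop:embed} applies.

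By (iii), some affine function of $Y=X^TA'X$ equals $q(z,y)$ at $X=X(z,y)$. Add to it a large multiple of an affine function that is nonnegative on $Q(A')$ and vanishes there exactly on $\Phi$. By (ii), this gives a symmetric $B$ and a constant $\omega$ with
\[
f_{A',B}(X(z,y))=q(z,y)+\omega\ \text{ for all Boolean }(z,y),\qquad \min_{X\in\mathrm{Perm}(n)}f_{A',B}(X)\ge1+\omega .
\]

Let $y_e(z)$ be the majority of the three variables of $e$, and write $\hat p(z)=p(X(z,y(z)))$ for a polynomial $p$ in $X$. By (i), $\deg\hat p\le3\deg p$. Define $L(p)=\pE\,\hat p$. Every $X(z,y)$ is a permutation, so $L$ vanishes on multiples of \eqref{eq:axioms}. For a monomial $m$, the function $\hat m$ takes values in $\{0,1\}$, so $L(mp^2)=\pE\,(\hat m\hat p)^2\ge0$ whenever $\deg(mp^2)\le t+1$. Thus $L$ is feasible for $\SDP_t$.

Finally, $z_i+z_j+z_k-2y_e(z)$ is the parity of the three variables. Each summand of $q(z,y(z))$ is therefore the indicator that its equation is violated. Hence $L(f_{A',B})=\omega$, and $\SDP_t$ is not exact on $(A',B)$.
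\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
Parts 1 and 2 follow from Propositions \ref{prop:upper} and \ref{prop:embed}. Neither extension complexity increases on passing to a face or an affine image. G\"o\"os, Jain and Watson \cite[Theorem 1]{GJW} construct bounded-degree graphs $H$ on $\Theta(N)$ vertices whose stable set polytopes have linear extension complexity $2^{\Omega(N/\log N)}$. That polytope is the face of $\COR(H)$ on which all edge coordinates vanish, so we may take $N=\Theta(\tau)$ in part 2. Lee, Raghavendra and Steurer \cite{LRS} prove that the correlation polytope of the complete graph on $N$ vertices has semidefinite extension complexity $2^{\Omega(N^{2/13})}$. Here we take $N=\Theta(\sqrt\tau)$.
\end{proof}

\section{The Role of the Diagonal}\label{sec:diagonal}

One might expect Theorem \ref{thm:one} to hold with the diagonal of $A$ fixed at zero. It does not.

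\begin{proposition}\label{prop:frozen}
Let $n\ge8$, let $A_{12}=A_{21}=3$ and $A_{34}=A_{43}=1$, and let all other entries be zero. Then $\tau(A)=2$, but $\LP_1$ is exact on $(A,B)$ for every symmetric $B$.
\end{proposition}

\begin{proof}
Deleting $1$ and $3$ leaves a flat set, while $\{1,2,5,6\}$ and $\{3,4,7,8\}$ are not flat. So $\tau(A)=2$.

Let $L$ be feasible. Define probability distributions on the edges of $K_n$ by $\mu(kl)=L(X_{1k}X_{2l}+X_{1l}X_{2k})$ and $\nu(kl)=L(X_{3k}X_{4l}+X_{3l}X_{4k})$. Let $S_k$ be the set of edges at $k$. Then
\begin{equation}\label{eq:local}
\mu(S_k)+\nu(S_k)\le1,\qquad \nu(kl)\le\mu(\{\text{edges disjoint from }kl\}),
\end{equation}
and the same holds with $\mu$ and $\nu$ exchanged. The first inequality follows from the sum of column $k$. With $y_i=X_{ik}+X_{il}$, the second reads $L(y_3y_4)\le L((1-y_1)(1-y_2))$. It holds because, on two columns, $L$ is an expectation over their two distinct occupants.

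Let $\omega$ be the optimal value of the QAP, and put $b_{kl}=\omega/8-B_{kl}$. Then $3b_e+b_f\le0$ for all disjoint edges $e,f$, and we must show $\sum_e(3\mu(e)+\nu(e))b_e\le0$. For $\lambda>0$, the edges in $\cE_\lambda=\{e:b_e\ge\lambda\}$ intersect pairwise. Let $\cD_\lambda$ be the set of edges disjoint from some member of $\cE_\lambda$. Since $b\le-3\lambda$ on $\cD_\lambda$, we have $b\le\int_0^\infty(1_{\cE_\lambda}-3\cdot1_{\cD_\lambda})\,d\lambda$. Dropping the subscript, it suffices to prove
\begin{equation}\label{eq:layer}
3\mu(\cE)+\nu(\cE)\le9\mu(\cD)+3\nu(\cD).
\end{equation}
By \eqref{eq:local}, $\nu(\cE)\le|\cE|\mu(\cD)$. A nonempty $\cE$ is a star or a $3$-cycle, and we check each case.

[One edge, or a star with at least three edges]: In the latter case, $\cD$ consists of all edges avoiding the center. In both cases \eqref{eq:local} gives $\mu(\cE)\le\nu(\cD)$ and $\nu(\cE)\le\mu(\cD)$.

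[Two edges $kp,kq$]: Here $\cD$ consists of all edges avoiding $k$, except $pq$. By \eqref{eq:local}, $\mu(S_k)\le\nu(pq)+\nu(\cD)$ and $\nu(pq)\le\mu(S_k)-\mu(\cE)+\mu(\cD)$. So $\mu(\cE)\le\mu(\cD)+\nu(\cD)$, while $\nu(\cE)\le2\mu(\cD)$.

[A $3$-cycle]: Here $\cD$ is the complement of $\cE$. So $3\mu(\cE)+\nu(\cE)=3\nu(\cD)+4\nu(\cE)-3\mu(\cD)$, while $\nu(\cE)\le3\mu(\cD)$.

In each case \eqref{eq:layer} follows.
\end{proof}

This exactness is unstable. Theorem \ref{thm:one} gives a pair $(A',B)$ on which $\SDP_1$ fails. Multiplying the diagonal of $A'$ by $\varepsilon>0$ and that of $B$ by $1/\varepsilon$ leaves the problem unchanged, so an arbitrarily small diagonal destroys the property. The same scaling shows that, among matrices with zero diagonal and $n\ge8$, the condition $\tau(A)\le1$ characterizes exactness for every $B$ that is stable under small diagonal perturbations.

We leave open the orders $5\le n\le7$ in Theorem \ref{thm:one}, and the classification for a fixed diagonal. In particular, we do not know whether a matrix with zero diagonal and arbitrarily large $\tau(A)$ can make $\SDP_1$ exact for every $B$.

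\end{document}
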